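# Constrained Online Two-stage Stochastic Optimization: Minimax Regret for Every Convex Model of Non-stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online two-stage stochastic optimization with long-term budgets when the distributions change over time and no accurate prediction is available. The decision maker knows only a convex symmetric class of curves, such as trends or seasonal patterns, that contains the mean cost and consumption of every decision. We determine the minimax regret for every such class. It equals an explicit *commitment index*, up to factors that are logarithmic in the horizon $T$ and independent of the class. We obtain analogous characterizations for classical online resource allocation and for predictions with systematic errors. Under a linear drift, where earlier guarantees are linear in $T$, the minimax regret is $\tilde\Theta(T^{5/7})$. It falls to $\tilde\Theta(T^{2/3})$ without the first stage and to $\tilde\Theta(T^{1/2})$ without the budgets.

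## 1. Introduction

In a two-stage problem, part of the decision is fixed before the uncertainty resolves and the rest is chosen afterwards. Hu, Jiang, Lyu and Su (2024) study a version that is repeated for $T$ periods, with budgets that apply to the whole horizon. Their regret bounds have order $W+\sqrt T$. Here $W$ is either the total error of a given prediction or the number of corrupted periods in a stationary stream.

Such bounds say nothing when the environment is far from stationary and far from the prediction, even if it changes in a regular way. Consider a retailer who stocks a warehouse each day and then ships to stores, subject to seasonal budgets. The retailer expects the demand mix to drift steadily, but knows neither the direction nor the speed. Then $W$ has order $T$. The drift can be learned, but part of the budget must be spent before its effect on the end of the season is known.

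This paper answers the following question. Given what is known about *how* the distributions can change, what is the smallest achievable regret?

### 1.1. Main Results

We describe the prior knowledge by a convex symmetric set $\mathcal H$ of curves on $\{1,\dots,T\}$. Two features of $\mathcal H$ matter. The first is the total uncertainty $W_t$ that remains after $t-1$ observations. The second is how strongly a loss of total size $W_t$ can be concentrated in the first $t$ periods. Together they define the commitment index $\rho$.

Our main result is that the minimax regret is $\tilde\Theta(\rho)$ for every $\mathcal H$ (Theorems 1 and 2). The hidden factors do not depend on $\mathcal H$ or on its dimension. The algorithm never exceeds a budget, and it needs neither convex costs nor non-degeneracy.

Theorems 3 and 4 give matching bounds in two further settings. In one there is no first stage. In the other the distributions are arbitrary, a prediction is given, and $\mathcal H$ describes the prediction *error*. Table 1 lists some consequences.

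| Class $\mathcal H$ | Two-stage | No first stage | Two-stage, prediction error in $\mathcal H$ |
|---|---|---|---|
| Constant | $T^{1/2}$ | $T^{1/2}$ | $T^{2/3}$ |
| Period $k$ | $\sqrt{kT}$ | $k+\sqrt T$ | $k^{1/3}T^{2/3}$ |
| Linear | $T^{5/7}$ | $T^{2/3}$ | $T^{4/5}$ |
| Degree $r\ge2$ | $T^{2r/(2r+1)}$ | $T^{2r/(2r+1)}$ | $T^{(2r+2)/(2r+3)}$ |

*Table 1. Minimax regret, up to logarithmic factors.*

We also show that the additive cost of corruptions is special to stationarity: under a linear drift, $N$ corruptions cost $\sqrt{NT}$. Finally, for a fixed compact class of continuous curves, sublinear regret is possible exactly when every initial segment determines the whole curve.

The algorithm has two phases. While its forecasts are poor, it prices the resources at the centroid of the nearly optimal dual prices. Once they are accurate, it commits to a plan. The main step is to show that centroid prices keep a nearly optimal completion available.

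### 1.2. Related Work

**Non-stationarity with budgets.** The closest work is Hu et al. (2024), together with the single-stage results of Jiang, Li and Zhang (2020) and Balseiro, Lu and Mirrokni (2023). Liu, Jiang and Li (2022) treat bandit feedback. For drifting inputs, these bounds all contain a cumulative distance from stationarity or from a prediction, which has order $T$ in our example. For periodic inputs without a first stage, Balseiro, Lu and Mirrokni obtain $O(\sqrt{kT})$. We find the optimal rate $k+\sqrt T$ for independent types and a known period. Our lower bound builds on the argument of Jiang et al., in which two futures call for opposite early decisions. Besbes, Gur and Zeevi (2015) study variation budgets without long-term constraints.

**Advice and samples.** Lyu and Cheung (2023) use updated forecasts when a scalar demand volume varies over time. Balseiro, Kumar et al. (2023), Feng, Jiang and Wang (2026) and Xu et al. (2026) assume a historical sample from each future period. Our main result uses no data about future periods.

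**Statistical and geometric tools.** Our forecasts are the linear estimators associated with the modulus of continuity of Donoho and Liu (1991) and Donoho (1994). Hiding a signal among decoys is a standard device (Ingster and Suslina 2003). The use of centroids in convex optimization goes back to Levin (1965) and Newman (1965). What we add is the conversion, tight in both directions, from statistical uncertainty to regret under budgets.

## 2. Problem Formulation

There are $T\ge2$ periods and $m\ge 1$ resources. Resource $i$ has budget $T\beta_i$ with $\beta_i\in(0,1)$, and $\beta_{\min}=\min_i\beta_i$. Period $t$ has three steps.

1. We choose a first-stage decision $c_t\in\mathcal C$.
2. A type $\theta_t\sim P_t$ is drawn independently and revealed.
3. We choose $x_t\in\mathcal K(\theta_t,c_t)$ and obtain the outcome $y_t=y(c_t,x_t,\theta_t)\in[-1,1]\times[0,1]^m$.

Coordinate $0$ of the outcome is the cost of both stages, and coordinate $i\ge1$ is the consumption of resource $i$. Everything is known except $P_1,\dots,P_T$.

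A policy is feasible if it is non-anticipating and never exceeds a budget. Let $\mathsf{OPT}$ be the infimum expected cost of feasible policies that know the distributions. The regret of a feasible policy is
$$\mathsf{Regret}=\mathbb E\Big[\sum_{t=1}^T y_{t,0}\Big]-\mathsf{OPT}.$$

A *rule* $a$ is a first-stage decision together with a map from types to feasible second-stage decisions. We write $y(a,\theta)$ for its outcome and $\bar y_s(a)=\mathbb E_{\theta\sim P_s}y(a,\theta)$ for its mean. A *curve* is a vector in $\mathbb R^T$.

**Assumption 1.**

- (a) (decisions) The set $\mathcal C$ has $n$ elements. There is a null rule whose outcome is always zero. Every nonnegative linear function of the outcome has a measurable minimizer over $\mathcal K(\theta,c)$.
- (b) (model) There is a known closed convex set $\mathcal H\subseteq[-1,1]^T$ with $\mathcal H=-\mathcal H$ and $\mathbf 1\in\mathcal H$. For every rule $a$ and coordinate $i$, the curve $(\bar y_{s,i}(a))_{s\le T}$ belongs to $\mathcal H$.

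Our bounds depend on $n$ only through $\log n$, so a continuous first stage with Lipschitz values can be discretized. Condition (b) holds, for example, if $P_t=\sum_j\phi_j(t)Q_j$ with known calendar features $\phi_j$ and unknown signed measures $Q_j$. The features should include a constant, and $\mathcal H$ is then their span intersected with $[-1,1]^T$.

The notation $\tilde O$ hides factors polynomial in $m$, $1/\beta_{\min}$, $\log n$ and $\log T$.

We will use Lagrangian prices. Put $\mu=1+2/\beta_{\min}$ and $\kappa=1+\mu$, and define
$$\Lambda=\{\lambda\in\mathbb R^m_+:\|\lambda\|_1\le\mu\},\qquad \ell(y,\lambda)=y_0+\sum_{i=1}^m\lambda_iy_i .$$
Let $a_{c,\lambda}$ be the rule that chooses $c$ and then minimizes $\ell(\cdot,\lambda)$. The least priced cost of any rule in period $s$ is
$$D_s(\lambda)=\min_{c\in\mathcal C}\ell(\bar y_s(a_{c,\lambda}),\lambda).$$
It is concave in $\lambda$, being an infimum of affine functions over all rules.

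## 3. Non-stationary Setting without Predictions

We first define the index. The curves that are hard to distinguish from zero before period $t$ form the set
$$\mathcal H_t=\Big\{h\in\mathcal H:\sum_{s<t}h_s^2\le1\Big\}.$$
The uncertainty about period $s$, and the total uncertainty, are
$$w_t(s)=\max_{h\in\mathcal H_t}h_s,\qquad W_t=\sum_{s=1}^Tw_t(s).\tag{1}$$

The best first-stage decision can change over time, so optimal values are envelopes of curves. Let $\mathcal U$ be the set of pointwise maxima of finitely many members of $\mathcal H$. At most $T$ members are ever needed, and $\mathcal U$ is compact and convex. Assumption 1(b) gives
$$\big(-D_s(\lambda)/\kappa\big)_{s\le T}\in\mathcal U\qquad\text{for all }\lambda\in\Lambda.\tag{2}$$

The *loss curves* are $\mathcal Q=\{U-V:U,V\in\mathcal U,\ U\ge V\}$. The **commitment index** is
$$\rho=\max\Big\{\sum_{s\le t}q_s\ :\ 1\le t\le T,\ \ q\in\mathcal Q,\ \ \sum_{s=1}^Tq_s\le W_t\Big\}.\tag{3}$$
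It is the largest loss that can be incurred by period $t$, among losses whose full-horizon size is still within the statistical uncertainty at $t$.

The sequence $W_t$ is non-increasing. Constant curves show that $w_t(s)\ge T^{-1/2}$ and that $\sqrt T\le W_T\le\rho\le T$.

We begin with the lower bound.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. For every $\mathcal H$ there is a problem with $m=1$, $\beta_1\ge1/5$ and $n\le2T^3+1$ on which every feasible policy has $\mathsf{Regret}\ge c_0\rho$ for some distributions satisfying Assumption 1.*

We now develop an algorithm that matches this bound. It makes its own forecasts, using the following standard fact.

**Lemma 1.** *Fix $t$, $v\in\mathbb R^T$ and $L\ge1$. There are weights $(z_s)_{s<t}$ with the following property. If $Y_s\in[-1,1]$ are independent with mean curve $h\in\mathcal H$, then with probability at least $1-2e^{-L^2/2}$,*
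$$\Big|\sum_{s<t}z_sY_s-\langle v,h\rangle\Big|\le\max\Big\{\langle v,h'\rangle:h'\in\mathcal H,\ \sum_{s<t}(h_s')^2\le L^2\Big\}\le L\max_{h'\in\mathcal H_t}\langle v,h'\rangle .$$

Let $\mathcal A$ consist of the null rule and all $a_{c,\lambda}$ for which $\lambda\in\Lambda$ has coordinates that are multiples of $1/(mT)$. Then $|\mathcal A|\le1+n(1+\mu mT)^m$. Rounding $\lambda$ down shows that
$$0\le\min_{a\in\mathcal A}\ell(\bar y_s(a),\lambda)-D_s(\lambda)\le1/T.\tag{4}$$

Set $L=\sqrt{2\log(6(m+1)|\mathcal A|T^3)}$. Since types are revealed, we know $y(a,\theta_s)$ for every rule and every past period. Lemma 1 with $v=e_s$ therefore gives forecasts $\hat y^t_s(a)$ at the start of period $t$. With probability at least $1-1/(3T)$,
$$\|\hat y_s^t(a)-\bar y_s(a)\|_\infty\le Lw_t(s)\qquad\text{for all }t,s\text{ and }a\in\mathcal A.\tag{5}$$

The algorithm works with a slightly reduced budget $B$. Define
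$$\gamma=2\kappa L,\qquad \Delta=100(m+1)\gamma\rho\log_2T,\qquad \eta=\frac{\Delta+1}{T\beta_{\min}},\qquad B=(1-\eta)T\beta .$$
The dual function and its forecast are
$$D(\lambda)=\sum_{s=1}^TD_s(\lambda)-\langle\lambda,B\rangle,\qquad \hat D^t(\lambda)=\sum_{s=1}^T\min_{a\in\mathcal A}\ell(\hat y_s^t(a),\lambda)-\langle\lambda,B\rangle .$$
The penalized cost of a total outcome $Y$ is
$$F(Y)=\max_{\lambda\in\Lambda}\{\ell(Y,\lambda)-\langle\lambda,B\rangle\}=Y_0+\mu\max_{i\ge1}(Y_i-B_i)^+ .$$
We extend $\bar y_s$ and $\hat y^t_s$ linearly to distributions over $\mathcal A$.

> **Algorithm 1: Center-then-Commit (CTC)**
>
> **Initialize.** If $\eta>1/2$, use the null rule throughout. Otherwise let $\tau$ be the first $t$ with $W_t\le40(m+1)\rho$. Divide the periods before $\tau$ into *epochs*, the maximal intervals on which $\lceil\log_2W_t\rceil$ is constant.
>
> **1. Center.** At the first period $t$ of an epoch, compute the centroid $\lambda_t$ of
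> $$\Lambda_t=\{\lambda\in\Lambda:\hat D^t(\lambda)\ge\max_\Lambda\hat D^t-\gamma W_t\}.$$
> In each period $s$ of the epoch, use a rule $a_s\in\mathcal A$ that minimizes $\ell(\hat y_s^t(a),\lambda_t)$.
>
> **2. Commit.** At period $\tau$, choose distributions $(\nu_s)_{s\ge\tau}$ on $\mathcal A$ that minimize
> $$F\Big(\sum_{s<\tau}y_s+\sum_{s\ge\tau}\hat y_s^\tau(\nu_s)\Big).$$
> In each period $s\ge\tau$, draw the rule from $\nu_s$.
>
> **3. Guard.** If some resource has less than one unit left, use the null rule from then on.

Write $D^*=\max_\Lambda D$ and $G(\lambda)=D^*-D(\lambda)\ge0$. The next lemma is the core of the analysis. It bounds the loss of an epoch at all prices simultaneously.

**Lemma 2.** *Suppose (5) holds, and let $I$ be an epoch that starts at $t$. For every $\lambda\in\Lambda$,*
$$\sum_{s\in I}\big[\ell(\bar y_s(a_s),\lambda)-D_s(\lambda)\big]\le13(m+1)\rho\Big(3\gamma+\frac{G(\lambda)}{W_t}\Big).$$

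At a price far from optimal the loss may be large, but that price also has a large dual slack $G(\lambda)$. The choice of $\tau$ makes the coefficients of $G$ sum to at most one over all epochs. Duality then shows that a nearly optimal completion still exists at period $\tau$.

**Theorem 2.** *Under Assumption 1, Algorithm 1 is feasible and satisfies*
$$\mathsf{Regret}=O\Big(\beta_{\min}^{-2}\,m\log T\,\sqrt{\log n+m\log(mT/\beta_{\min})}\ \cdot\rho\Big),$$
*with an absolute implied constant.*

## 4. Extensions to Three Other Settings

In each setting below, we change the ingredients of (3) and continue to write $\rho$ for the resulting index.

**No first stage.** When $n=1$, the problem is classical online resource allocation. For a given price, one rule is optimal in all periods. Envelopes are then unnecessary, and only totals need to be forecast.

**Theorem 3.** *Let $n=1$. Define $\rho$ by (3) with*
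$$\mathcal U=\mathcal H,\qquad W_t=\max_{h\in\mathcal H_t}\sum_{s=1}^Th_s .$$
*Some feasible policy has regret $\tilde O(\rho)$. For every $\mathcal H$, there is a problem with one resource and four types on which every feasible policy has worst-case regret $\Omega(\rho)-O(\sqrt T)$.*

**Predictions with systematic errors.** Suppose predictions $\hat P_1,\dots,\hat P_T$ are given. We replace the membership condition in Assumption 1(b) by the requirement that the *error* curves
$$\big(\mathbb E_{P_s}y_i(a,\theta)-\mathbb E_{\hat P_s}y_i(a,\theta)\big)_{s\le T}$$
belong to $\mathcal H$. The predictions may vary arbitrarily over time, and their total error may have order $T$.

**Theorem 4.** *In this setting, the bounds of Theorems 1 and 2 hold with $\rho=\max_t\min\{2t,W_t\}$, where $W_t$ is given by (1).*

**Corruptions.** Return to Assumption 1, and let an adversary replace at most $N\le T$ of the types, where $N$ is known. The adversary sees the past and the current type. Outcomes are determined by the corrupted types, and $\mathsf{OPT}$ refers to the uncorrupted problem.

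**Theorem 5.** *Define $\rho$ by (1) and (3) with*
$$\mathcal H_t=\{h\in\mathcal H:(h_s)_{s<t}=h'+h''\text{ for some }\|h'\|_2\le1,\ \|h''\|_1\le N\}.$$
*Some feasible policy has regret $\tilde O(\rho)$. If $\mathcal H$ spans a space of dimension $d$, the minimax regret is $\Omega(\rho/d)$.*

## 5. Rates for Specific Models

Finding the minimax regret of a model now reduces to evaluating (3).

**Corollary 1.** *Let $\mathcal H$ consist of the curves in $[-1,1]^T$ that have period $k\le T$, or that are polynomials of degree at most a fixed $r$. The indices of Theorems 2, 3 and 4 have the orders shown in Table 1. In the two-stage problem with degree $r\ge0$, allowing $N$ corruptions adds a term of order $T(N/T)^{1/(r+1)}$ to the index.*

For $r=0$ this gives the rate $\sqrt T+N$ of Hu et al. (2024). For $r=1$ it gives $T^{5/7}+\sqrt{NT}$. The lower bound $T^{5/7}$ already holds with one resource, four first-stage decisions, and four types whose probabilities are affine in time (Appendix C).

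The first stage raises the exponent for the following reason. A nonnegative linear arrival rate cannot be concentrated at the start of the horizon. In contrast, the advantage of a first-stage decision can decline linearly and vanish at period $t$. Its total value is about $t^2/T$, and it must be used while the budget is uncertain by $T^2/t^{3/2}$. These quantities meet at $t=T^{6/7}$.

The same analysis identifies when sublinear regret is possible at all.

**Corollary 2.** *Fix a convex symmetric class of continuous functions $[0,1]\to[-1,1]$ that contains the constant $1$ and is compact in the supremum norm. Let $\mathcal H$ consist of its members sampled at the points $s/T$. If a nonzero member vanishes on some interval $[0,\alpha]$ with $\alpha>0$, the minimax regret is $\Omega(T)$. Otherwise it is $o(T)$, for fixed $m$ and $\beta$ and $\log n=o(T)$.*

Thus positive bounds on finitely many derivatives never suffice. Bounded analyticity on a fixed complex neighborhood of $[0,1]$ does.

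## 6. Summary

One index determines the minimax regret of constrained online two-stage optimization for every convex symmetric model of non-stationarity. Variants of it cover online resource allocation and systematically wrong predictions. We have assumed that the model is known and that types are fully observed. We have not optimized the dependence on $m$, and the set of rules used by the algorithm has size exponential in $m$.

## Appendix A. Missing Proofs for Section 3

The lower bounds use the following elementary fact. If $X,X'\ge0$ and $X+X'\ge r$ pointwise, then
$$\mathbb E_PX+\mathbb E_{P'}X'\ge(1-\mathrm{TV}(P,P'))\,r.\tag{6}$$

### Proof of Theorem 1

Let $t$ and $q=U-V$ attain (3), and put $Q=\sum_sq_s\le W_t\le T$. For each $j\le T$, choose $u^j,v^j\in\mathcal H$ with $u^j\le U$ and $v^j\le V$, with equality at coordinate $j$. Also choose $h^j\in\mathcal H_t$ with $h^j_j=w_t(j)$.

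*The problem.* A *mode* is an ordered pair $(b,b')$ equal to $(u^j,v^j)$ or $(v^j,u^j)$ for some $j$. A *supplier* is an element $e\in\{1,\dots,T\}^2$. A first-stage decision is either null or consists of a mode and a supplier. The second stage is trivial.

The type in period $s$ consists of $s$ and independent signs $\xi_{s,e}\in\{\pm1\}$. A non-null decision has
$$\text{cost}=-\frac12-\frac{b_s}{32},\qquad \text{consumption}=\frac14+\frac{b_s-b'_s}{32}-\frac{\xi_{s,e}}8\in\Big[\frac1{16},\frac7{16}\Big].$$
The budget is $T/4-Q/32\ge T/5$.

*The scenarios.* In the *scarce* scenario, all signs are fair. There is one *ample* scenario for each map $\sigma$ from $\{1,\dots,T\}$ to itself. In it, the signs of supplier $(j,\sigma(j))$ have mean curve $h^j/2$, and all other signs are fair.

Every mean outcome curve is a combination of members of $\mathcal H$ whose coefficients have absolute sum at most one. Hence Assumption 1 holds.

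In the scarce scenario we use the price $1$. A mode has priced mean $-1/4-b'_s/32$, which is minimized by $(v^s,u^s)$. The plan that uses this mode in period $s$ consumes exactly the budget in expectation.

In an ample scenario we use the price $0$. The priced mean is minimized by $(u^s,v^s)$. With supplier $(s,\sigma(s))$, this plan has expected consumption $T/4+Q/32-W_t/16$, which is at most the budget.

*Early decisions.* Call the priced mean of a decision minus the minimum priced mean its *excess*. Each plan above satisfies complementary slackness. Therefore the expected cost of a feasible policy exceeds that of the plan by at least its total expected excess.

A mode has excess $(U_s-b'_s)/32$ in the scarce scenario and $(U_s-b_s)/32$ in every ample scenario. These are nonnegative, and their sum is at least $q_s/32$ because $b_s+b_s'\le U_s+V_s$. The two excesses of the null decision are also nonnegative, with sum at least $11/16\ge q_s/32$.

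The decisions in periods $s\le t$ depend only on the types before $t$ and on the policy's randomness. Let $Z$ be the likelihood ratio of these types under a uniformly random $\sigma$, relative to the scarce scenario. Then
$$Z=\prod_{j=1}^T\frac1T\sum_{i=1}^T\prod_{s<t}\Big(1+\frac{h_s^j\,\xi_{s,(j,i)}}2\Big).$$
In the scarce scenario,
$$\mathbb EZ^2=\prod_{j=1}^T\Big[1+\frac1T\Big(\prod_{s<t}\big(1+(h^j_s)^2/4\big)-1\Big)\Big]\le\exp(e^{1/4}-1)<1.33 .$$
The total variation distance is thus at most $\frac12\sqrt{\mathbb EZ^2-1}<0.3$. Apply (6) with $r=\rho/32$. In some scenario, the policy costs at least $\rho/100$ more than the plan.

*Comparison with $\mathsf{OPT}$.* An informed policy can follow the plan until less than one unit of budget remains. If it loses $J$ periods, the full plan would have consumed more than the budget plus $J/16-1$. The plan's consumption has standard deviation at most $\sqrt T/8$, so $\mathbb EJ\le2\sqrt T+16$. Hence, in some scenario,
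$$\mathsf{Regret}\ge\rho/100-2\sqrt T-16.$$

Finally, consider a problem with one non-null decision. It consumes nothing and has cost $\pm1$, with constant mean $1/(4\sqrt T)$ or $-1/(4\sqrt T)$. The two laws are within total variation distance $0.3$, so (6) gives regret $\Omega(\sqrt T)$. The larger of the two bounds is at least $c_0\rho$. ∎

### Proof of Lemma 1

The middle expression is the support function at $v$ of the intersection of $\mathcal H$ with the cylinder $\{h:\sum_{s<t}h_s^2\le L^2\}$. Both sets contain $0$ in their relative interiors. The support function of their intersection is therefore the infimal convolution of their support functions, and the infimum is attained (Rockafellar 1970, Corollary 16.4.1). So the middle expression equals
$$L\|z\|_2+\max_{h'\in\mathcal H}\langle v-z,h'\rangle$$
for some $z$ supported on $s<t$.

The second term bounds the absolute bias, since $\mathcal H$ is symmetric. The first term bounds the random error with the stated probability, by Hoeffding's inequality. The last inequality of the lemma follows on dividing $h'$ by $L$. ∎

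### Proof of Lemma 2

Put $\epsilon=\gamma W_t$. By (4), (5) and $w_t(s)\ge1/T$, we have $|\hat D^t-D|\le\epsilon$ on $\Lambda$, and
$$\ell(\bar y_s(a_s),\lambda_t)\le D_s(\lambda_t)+2\gamma w_t(s)\qquad(s\in I).\tag{7}$$
In particular, $G\le3\epsilon$ on $\Lambda_t$.

*Step 1: an opposite price.* Fix $\lambda\in\Lambda$, and let $\hat\lambda$ maximize $\hat D^t$. Since $\hat D^t(\hat\lambda)-\hat D^t(\lambda)\le G(\lambda)+2\epsilon$, concavity gives
$$\hat\lambda+\frac{\lambda-\hat\lambda}{2+G(\lambda)/\epsilon}\in\Lambda_t .$$
With $S=\Lambda_t-\Lambda_t$, it follows that $\lambda-\lambda_t\in(3+G(\lambda)/\epsilon)S$.

A convex body $C\subset\mathbb R^m$ with centroid $0$ satisfies $-C\subseteq mC$. This is the Minkowski–Radon inequality (Bonnesen and Fenchel 1934). Hence $S=-S\subseteq(m+1)(\Lambda_t-\lambda_t)$. Setting
$$M=(m+1)\big(3+G(\lambda)/\epsilon\big),\qquad \lambda'=\lambda_t-(\lambda-\lambda_t)/M,$$
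we obtain $\lambda'\in\Lambda_t$ and $\lambda=(M+1)\lambda_t-M\lambda'$.

*Step 2: a loss curve.* Define
$$q_s=(M+1)D_s(\lambda_t)-MD_s(\lambda')-D_s(\lambda).$$
The function $\ell(\bar y_s(a_s),\cdot)$ is affine, and its value at $\lambda'$ is at least $D_s(\lambda')$. Together with (7), this gives
$$\ell(\bar y_s(a_s),\lambda)-D_s(\lambda)\le q_s+2(M+1)\gamma w_t(s)\qquad(s\in I).\tag{8}$$

Concavity of $D_s$ gives $q\ge0$. By (2) and convexity of $\mathcal U$, we have $q\in\kappa(M+1)\mathcal Q$. The budget terms cancel in the sum over all periods, so
$$\sum_{s=1}^Tq_s=MG(\lambda')+G(\lambda)-(M+1)G(\lambda_t)\le4M\epsilon .$$

*Step 3: the index.* Let $t'$ be the last period of $I$, so that $W_t\le2W_{t'}$. The set $\mathcal Q$ is convex and contains $0$. Hence $q/(8M\gamma)$ belongs to $\mathcal Q$, and its sum is at most $W_{t'}$. By (3), $\sum_{s\le t'}q_s\le8M\gamma\rho$.

The curve $w_t$ is a nonnegative member of $\mathcal U$, so it also belongs to $\mathcal Q$. Applying (3) to $w_t/2$ gives $\sum_{s\le t'}w_t(s)\le2\rho$.

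Since $M\ge6$, the sum of (8) over $I$ is at most $13M\gamma\rho$. This is the stated bound. ∎

### Proof of Theorem 2

The guard ensures feasibility. If $\eta>1/2$, the regret is at most $T\le2(\Delta+1)/\beta_{\min}$. So assume $\eta\le1/2$.

We analyze the algorithm without the guard. For $s<\tau$, let $\nu_s$ be the point mass at $a_s$. By the Azuma–Hoeffding inequality, with probability at least $1-1/T$ we have both (5) and
$$\Big\|\sum_{s\le t}\big(y_s-\bar y_s(\nu_s)\big)\Big\|_\infty\le L\sqrt T\qquad\text{for all }t.\tag{9}$$
We work on this event.

*A good completion exists.* There are at most $\log_2T$ epochs. Their starting values $W_t$ exceed $40(m+1)\rho$ and lie in distinct dyadic intervals. Hence the sum of $1/W_t$ over epoch starts is at most $3/(40(m+1)\rho)$. Lemma 2 gives
$$\sum_{s<\tau}\big[\ell(\bar y_s(a_s),\lambda)-D_s(\lambda)\big]\le G(\lambda)+0.39\Delta\qquad(\lambda\in\Lambda).\tag{10}$$

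For a completion $\nu'=(\nu'_s)_{s\ge\tau}$, write $\bar Y(\nu')=\sum_{s<\tau}\bar y_s(a_s)+\sum_{s\ge\tau}\bar y_s(\nu'_s)$. The minimax theorem, (4) and (10) give
$$\min_{\nu'}F(\bar Y(\nu'))\le\max_{\lambda\in\Lambda}\{D(\lambda)+G(\lambda)\}+0.39\Delta+1=D^*+0.39\Delta+1 .$$

*The algorithm finds one.* For every completion, the vector used in the commit step is within $L(\sqrt T+W_\tau)$ of $\bar Y(\nu')$ in the maximum norm. The realized total $Y=\sum_sy_s$ is within $L\sqrt T$ of $\bar Y(\nu)$. Since $F$ is $\kappa$-Lipschitz,
$$F(Y)\le D^*+0.39\Delta+1+\kappa L(3\sqrt T+2W_\tau)\le D^*+0.9\Delta .\tag{11}$$
Here we used $\sqrt T\le\rho$ and $W_\tau\le40(m+1)\rho$.

*The guard is not triggered.* Let $\lambda^*$ maximize $D$ over $\Lambda$. The null rule gives
$$-T\le D(0)\le D(\lambda^*)\le-\langle\lambda^*,B\rangle,$$
so $\|\lambda^*\|_1\le2/\beta_{\min}=\mu-1$. By (9),
$$Y_0+(\mu-1)\max_{i\ge1}(Y_i-B_i)^+\ge\ell(Y,\lambda^*)-\langle\lambda^*,B\rangle\ge D^*-\kappa L\sqrt T\ge D^*-0.1\Delta .\tag{12}$$
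Subtracting (12) from (11) gives $Y_i\le B_i+\Delta\le T\beta_i-1$. Consumption is nonnegative, so the guard is never triggered on this event.

*The regret.* Given the past, the action of any policy in period $s$ is a rule chosen independently of $\theta_s$. Hence $\sum_sD_s(\lambda)\le\mathsf{OPT}+T\langle\lambda,\beta\rangle$. The null rule also gives $\sum_sD_s(\lambda)\le0$. Combining these with weights $1-\eta$ and $\eta$ yields
$$D^*\le(1-\eta)\mathsf{OPT}\le\mathsf{OPT}+\eta T.$$
Now use $Y_0\le F(Y)$ and (11). The exceptional event contributes at most $2$, so $\mathsf{Regret}\le\Delta+\eta T+2$. Substituting the parameters proves the theorem. ∎

For later use, note that (11) and (12) remain true if every $\sqrt T$ in them is replaced by $2\rho$.

## Appendix B. Missing Proofs for Section 4

### Proof of Theorem 3

*Upper bound.* Apply Lemma 1 with $v=\mathbf 1$. It gives forecasts $\hat Y^t(a)$ of $\sum_s\bar y_s(a)$ with error at most $LW_t$. We make three changes to Algorithm 1.

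- Use $\hat D^t(\lambda)=\min_{a\in\mathcal A}\ell(\hat Y^t(a),\lambda)-\langle\lambda,B\rangle$.
- During an epoch, use the exact rule $a_{c,\lambda_t}$, where $c$ is the only first-stage decision.
- In the commit step, use one distribution for all $s\ge\tau$. Forecast the remaining total of rule $a$ by $\hat Y^\tau(a)-\sum_{s<\tau}y(a,\theta_s)$.

For each $\lambda$, a single rule achieves the bound (4) in all periods. Hence $|\hat D^t-D|\le\gamma W_t$, and the minimax step remains valid for completions that are constant in time.

Relation (2) holds with $\mathcal U=\mathcal H$, and (7) holds without an error term. So Lemma 2 follows as before.

By Hoeffding's inequality and a union bound, the forecast in the commit step has error at most $L(W_\tau+\sqrt T)$. The total failure probability stays below $1/T$. The rest of the proof of Theorem 2 applies.

*Lower bound.* Let $t$ and $q\in2\mathcal H$ attain the index, and put $Q=\sum_sq_s$. Choose $h\in\mathcal H_t$ with $\sum_sh_s=W_t$. Each type permits the null outcome and the following (cost, consumption) pairs.

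| Type | Probability in the ample scenario | Outcomes |
|---|---|---|
| flexible | $q_s/4$ | $A=(-\frac12,\frac5{16})$ or $A'=(-\frac7{16},\frac3{16})$ |
| plain | $(2-q_s)/4$ | $(-\frac12,\frac14)$ |
| light | $(1+h_s/2)/4$ | $(-\frac12,\frac18)$ |
| heavy | $(1-h_s/2)/4$ | $(-\frac12,\frac38)$ |

The scarce scenario replaces $h$ by $0$. The budget is $T/4-Q/64$.

Costs lie in $[-1/2,0]$ and consumptions in $[0,1/2]$. So every mean curve is a combination of $\mathbf 1$, $q/2$ and $h$ whose coefficients have absolute sum at most one. It therefore lies in $\mathcal H$.

In the scarce scenario, serving every type and choosing $A'$ is optimal at price $1$. This plan uses exactly the budget in expectation. In the ample scenario, serving every type and choosing $A$ is optimal at price $0$. Its expected consumption is $T/4+Q/64-W_t/32$, which is within the budget.

Every response to a flexible type has two excesses whose sum is at least $1/16$. That type has probability $q_s/4$ in both scenarios. The laws of the types before $t$ satisfy $\chi^2\le e^{1/8}-1$, so their total variation distance is below $0.3$.

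Applying (6) in each period $s\le t$, the two expected total excesses sum to at least $0.7\rho/64$. The comparison with $\mathsf{OPT}$ loses $O(\sqrt T)$, as in Theorem 1. ∎

### Proof of Theorem 4

The stated index is (3) with $\mathcal U=[-1,1]^T$. With this choice, (2) and $w_t\in\mathcal U$ hold automatically.

Apply the weights of Lemma 1 to the observed outcomes minus their predicted means, and add the predicted mean for period $s$. Each observation still ranges over an interval of length two, so (5) holds. The proof of Theorem 2 is then unchanged.

For the lower bound, use the construction of Theorem 1 with $u^j=U$ and $v^j=V$. Take the scarce scenario as the prediction. Every error curve is $0$ or $-h^j/16$, and so lies in $\mathcal H$. In the final $\sqrt T$ example, predict a fair sign. ∎

### Proof of Theorem 5

*Upper bound.* Repeat the proof of Lemma 1 with $L$ times the new cylinder, whose support function is $L(\|z\|_2+N\|z\|_\infty)$. Corruptions change an estimate by at most $2N\|z\|_\infty$, and $L\ge2$. So (5) holds.

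The right side of (9) becomes $L(\sqrt T+N)$. Constant curves show that $\rho\ge W_T\ge\max\{\sqrt T,N\}$. The proof of Theorem 2 therefore applies, by the note that follows it.

*Lower bound.* Choose a basis of $d$ members of $\mathcal H_t$ with maximal absolute determinant. By Cramer's rule, every member of $\mathcal H_t$ has coefficients in $[-1,1]$ in this basis (Awerbuch and Kleinberg 2008). Hence some $h\in\mathcal H_t$ satisfies $\sum_s|h_s|\ge W_t/d$.

Use the construction of Theorem 1 with the loss curve $q/d$ and two suppliers, whose signs are $\xi_s$ and $-\xi_s$. In the ample scenario, $\xi_s$ has mean $h_s/2$. Choosing the better supplier in each period saves at least $W_t/(16d)$, as the construction requires.

Write $(h_s)_{s<t}=h'+h''$ as in the definition of $\mathcal H_t$. In the ample scenario, the adversary independently alters each $\xi_s$ with $s<t$ so that its mean becomes $h'_s/2$. This changes the sign with probability $|h''_s|/4$. The adversary stops if it would exceed $N$ corruptions, which has probability at most $1/4$ by Markov's inequality.

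The two observed laws are then within total variation distance $0.55$. The ample scenario is analyzed at price $0$, and these corruptions do not affect costs. So (6) gives regret $\Omega(\rho/d)-O(\sqrt T)$. Combining this with the $\Omega(\sqrt T)$ bound completes the proof. ∎

## Appendix C. Missing Proofs for Section 5

### Proof of Corollary 1

In every setting, constant loss curves give
$$\rho\ge\max_t\,tW_t/T.\tag{13}$$

*Polynomials.* Constants may depend on $r$, and $T$ is large. Take $N=0$ outside the setting of Theorem 5. We claim that
$$W_t\asymp T\min\big\{1,(T/t)^r(t^{-1/2}+N/t)\big\}.\tag{14}$$

For $t\ge r+2$, the norm $t^{-1}\sum_{s<t}|h_s|$ is equivalent, uniformly in $t$, to the coefficient norm in the variable $s/t$. On $\mathcal H_t$ it is at most $t^{-1/2}+N/t$, which gives the upper bound. For smaller $t$ the upper bound is trivial. For the lower bound, take $h_s=(s/T)^r$ multiplied by the minimum in (14).

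Suppose there is no first stage, or $r=0$. Then each loss curve is a nonnegative polynomial, so $\max_sq_s=O(T^{-1}\sum_sq_s)$ and (13) is tight. This gives $\sqrt T+N$ for $r=0$. It gives $T^{2r/(2r+1)}$ for $r\ge1$ and $N=0$.

Now consider the two-stage problem with $r\ge1$. Loss curves are $O(1/T)$-Lipschitz, so $\sum_sq_s\le W_t$ implies $\max_sq_s=O(\sqrt{W_t/T})$. Conversely, the curve $q_s=(\sqrt{W_t/T}-s/T)^+$ is admissible in (3). Therefore
$$\rho\asymp\max_t\min\big\{W_t,\ t\sqrt{W_t/T}\big\}.\tag{15}$$
We may evaluate (15) separately for the two terms in (14) and take the larger result.

- For the noise term, the minimum has order $t$ up to $t=T^{2r/(2r+1)}$. Beyond that point it has order $\min\{T^{r+1}t^{-r-1/2},\,T^{r/2}t^{3/4-r/2}\}$. This decreases when $r\ge2$. When $r=1$, it peaks at $t=T^{6/7}$ with value $T^{5/7}$.
- For the corruption term, the minimum has order $t$ up to $t=T(N/T)^{1/(r+1)}$ and does not increase afterwards.

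For Theorem 4, solving $t\asymp W_t$ gives $T^{(2r+2)/(2r+3)}$.

Without budgets, the same norm equivalence gives $w_t(t)=O(t^{-1/2})$. Choosing the rule with the best current forecast then has regret $\tilde O(\sqrt T)$ by (5). The last example in the proof of Theorem 1 matches this rate.

*Periodic curves.* Here $\mathcal U=\mathcal H$. A loss curve satisfies $\sum_{s\le t}q_s\le2k$ for $t\le k$, and $\sum_{s\le t}q_s\le(4t/T)\sum_sq_s$ for $t>k$.

Under (1), we have $W_t\asymp T\min\{1,\sqrt{k/t}\}$. This gives $\sqrt{kT}$ for Theorem 2 and $k^{1/3}T^{2/3}$ for Theorem 4.

Without a first stage, the Cauchy–Schwarz inequality gives $W_t=O(T/\sqrt t)$ for $t>k$. At $t=\lceil k/2\rceil$, the indicator of the unobserved residues gives $W_t=\Omega(T)$. Together with (13) and $\rho\ge\sqrt T$, this yields $k+\sqrt T$. ∎

### A small instance for linear drift

In the proof of Theorem 1, take $t=\lfloor T^{6/7}\rfloor$, $u_s=(t-s)/T$, $U=\max\{u,0\}$ and $V=0$. There are three modes, and $Q=t(t-1)/(2T)\asymp T^{5/7}$. One supplier with $h_s=s/t^{3/2}$ suffices, because $h\in\mathcal H_t$ and $\sum_sh_s\ge Q$ for large $T$.

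Now let the type be a single sign, labeled as one of two equally likely kinds. A sign of the first kind has mean $u_s$ and replaces $u_s$ in the outcome. A sign of the second kind is the supplier's sign. The missing sign is read as zero.

This halves both perturbations, and the argument applies with budget $T/4-Q/64$. The four type probabilities are affine in $s$.

### Proof of Corollary 2

Suppose a nonzero member vanishes on $[0,\alpha]$. Then $W_t=\Omega(T)$ at $t=\lfloor\alpha T\rfloor$. Inequality (13) and Theorem 1 give linear regret.

Otherwise, fix a small $\alpha>0$ and put $\tau=\lceil\alpha T\rceil$. We have $L^2=o(T)$. The largest supremum norm of a member with $\sum_{s<\tau}h_s^2\le L^2$ must tend to zero. If it did not, compactness would give a nonzero limit that vanishes on $[0,\alpha]$. By the first bound in Lemma 1, the forecasts made at period $\tau$ have total error $o(T)$.

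Use the null rule before $\tau$, and then commit as in Algorithm 1 with $\Delta=3\kappa\alpha T$. Each early period contributes at most $\kappa$ to the left side of (10), so (10) holds. For large $T$, the bounds $F(Y)\le D^*+0.9\Delta$ and (12) follow as before. The regret is $O(\alpha T)$, with a constant independent of $\alpha$. Since $\alpha$ is arbitrary, the minimax regret is $o(T)$. ∎
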